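\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bid}{\mathcal{B}_{\mathrm{id}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The worst-case performance of Bayesian information fusion\\
in networks that forward posterior means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $M$ sensors are conditionally independent given a scalar object, and that each provides an unbiased statistic of variance at most $R$. Centralized Bayesian fusion then has mean square error at most $R/M$. We determine how much of this guarantee survives in an acyclic network where each sensor belongs to one node and every node forwards its posterior mean. If $D$ is the largest number of sensors along a directed path, the worst-case Bayes risk lies between $R/(4D)$ and $R/D$, however large $M$ is. For trees with a sensor at every node other than the root, we find the worst-case risk exactly and list the trees that retain the bound $R/M$. Over networks with at most one sensor per node and a given $D$, the infimum of the worst-case risk is exactly $R/(4D)$ for arbitrary sensors and exactly $R/(4D^{2})$ for identical ones. When every node other than the last has a sensor, the lower bounds already hold for finite object spaces and vector-valued Gaussian sensors.
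\end{abstract}

\noindent Keywords: sensor data fusion, distributed estimation, posterior mean, person-by-person optimization, Bayes risk lower bounds\\

\noindent AMS subject classification: 62C10, 62F15, 94A13

\section{Introduction}

Large sensor networks rarely send all of their readings to one place. Each node instead reduces what it has received to a local estimate and passes that estimate on. Under a quadratic cost the best local estimate is the posterior mean, and using it at every node is the form of person-by-person optimization (PBPO) considered by Thakur \cite{Th}. That paper shows that centralized fusion of $M$ conditionally independent, unbiased sensors with bounded variance has Bayes risk $O(1/M)$ \cite[Theorem 5 and the discussion after it]{Th}. It also shows that nothing is lost in a Gaussian model when two groups of readings are first reduced to their posterior means \cite[Corollary 7]{Th}, and gives a numerical example in which quantized local decisions do cause a loss. This raises the question of how far the first result, which needs only two moments, extends to the architecture of the second.\\

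Earlier work addresses particular distributions or different sources of loss. For jointly Gaussian models, exchanging local estimates is optimal on trees \cite{SKB}. For a fixed smooth model and large groups, combining local estimates has only a second order cost, part of which comes from a bias that averaging cannot remove \cite{LI,ZDW}. Other lower bounds rely on a limited communication capacity \cite{XR}. The closest work to ours is that of Dasaratha and He \cite{DH}, on Gaussian signals about a binary state. They show that a node learns little from many neighbors who share a predecessor that it cannot observe, and that in several layered networks a layer is asymptotically worth at most two or four signals. Their mechanism requires two paths between a pair of nodes, so it is absent from trees. Depth is also known to limit networks of linear predictors whose features may be arbitrarily correlated \cite{KRR,Pal,BHH}. Those examples are not subject to conditional independence and unbiasedness, which are the assumptions that make additional sensors useful here.\\

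In this paper we find the worst case of PBPO fusion under these two assumptions. We show that, up to a factor of four, a network is only as good as its best single path. For trees with sensors at all nodes other than the root, we obtain an exact formula. It implies that the two-group configuration of \cite{Th} keeps the centralized guarantee for all distributions, and that three groups do not. Identical sensors can make use of depth quadratically better than arbitrary ones, and we find the optimal constant in both cases. The results are stated in Section \ref{SecMain} and proved in Appendix A. Section \ref{SecExamples} applies them to specific configurations, including one with feedback, and Section \ref{SecComp} explains how to evaluate the formula for a tree.

\section{Mathematical framework for distributed fusion}\label{SecMain}

Let the object $H$ be a real random variable with $E(H^{2})<\infty$, and let the readings $A_{1},\dots,A_{M}$ be random vectors. We call this model \textit{admissible} if the $A_{m}$ are conditionally independent given $H$ and there are statistics $T_{m}=t_{m}(A_{m})$ with
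\begin{equation}
E(T_{m}|H)=H,\qquad\mathrm{var}(T_{m}|H)\leq R.\label{Adm}
\end{equation}
The sensors are \textit{identical} if $t_{m}$ and the conditional law of $A_{m}$ do not depend on $m$. The \textit{risk} of an estimate $X$ is $E((X-H)^{2})$. In an admissible model, the centralized rule $E(H|A_{1},\dots,A_{M})$ has risk at most $R/M$, by comparison with the average of the $T_{m}$.\\

A \textit{network} $G$ is a finite directed acyclic graph in which every node has a path to a final node $\rho$. Each sensor is assigned to one node, and the node $v$ holds $n_{v}\geq0$ sensors. The output of $v$ is
\[
X_{v}=E\big(H\,\big|\,\{A_{m}:m\text{ at }v\},\ \{X_{u}:u\to v\}\big).
\]
All nodes know the model and the network, and messages are exact real numbers. We write $\B(G)$ for the supremum of the risk of $X_{\rho}$ over all admissible models, and $\Bid(G)$ for the supremum over those with identical sensors. The scalar Gaussian model with a wide prior shows that $\B(G)\geq\Bid(G)\geq R/M$. Let $D_{v}$ be the largest total number of sensors on a directed path that ends at $v$, including those at $v$. We call $D=D_{\rho}$ the \textit{depth} of $G$.

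\begin{thm}\label{ThmDepth}
For every network $G$ of depth $D$,
\[
\frac{R}{4D}\leq\B(G)\leq\frac{R}{D}.
\]
\end{thm}

The upper bound uses only the sensors on one path. Thus all the remaining sensors together improve the guarantee by at most a factor of four, and a worst-case risk of order $1/M$ requires a path through a fixed fraction of the sensors. For instance, a balanced binary tree with one sensor per node has worst-case risk of order $1/\log M$. Both constants are optimal, by Corollaries \ref{CorStar} and \ref{CorClass} below. The loss is caused by the choice of messages, since forwarding partial sums of the $T_{m}$ along a spanning tree would give risk at most $R/M$.\\

We next determine $\B(G)$ for a \textit{tree}, meaning a network in which every node other than $\rho$ has exactly one outgoing edge. We write $s_{+}=\max(s,0)$.

\begin{thm}\label{ThmTree}
Let $G$ be a tree with $n_{v}\geq1$ for all $v\neq\rho$. Then $\B(G)=R/\Lambda(G)$, where $\Lambda(G)$ is the infimum of $x_{\rho}^{2}+y_{\rho}^{2}$ over all numbers $x_{v},y_{v}\geq0$ such that
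\begin{equation}
y_{v}^{2}\geq n_{v}+\sum_{u\to v}\frac{(x_{u}^{2}+y_{u}^{2}-x_{u}x_{v})_{+}^{2}}{y_{u}^{2}}\qquad\text{for every node }v.\label{Feasible}
\end{equation}
\end{thm}

The number $\Lambda(G)$ is the effective number of sensors in the tree. In the proof, $x_{v}^{2}+y_{v}^{2}$ is the reciprocal of the risk at $v$, and $x_{v}/y_{v}$ is the ratio of the bias of $X_{v}$ to its noise. The noises of different branches are orthogonal, but their biases are all functions of $H$ and can be aligned.\\

The examples behind Theorem \ref{ThmDepth} place different kinds of sensors at different depths. If all the sensors must be alike, a weaker obstruction remains.

\begin{thm}\label{ThmIdentical}
Let $G$ be a network of depth $D$ with $M$ sensors and at most one sensor per node, and let $\theta=\arcsin(M^{-1/2})$. Then
\begin{equation}
\Bid(G)\geq\frac{R}{M\sin^{2}\left(\min(2D\theta,\pi/2)\right)}\geq\frac{R}{4D^{2}}.\label{Sine}
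\end{equation}
\end{thm}

In particular, $\Bid(G)=R/M$ requires $D\geq\pi/(4\theta)\sim\frac{\pi}{4}\sqrt{M}$. The difference between $D$ and $D^{2}$ in the two lower bounds is real. Let $G_{k,D}$ consist of $D$ layers of $k$ nodes with one sensor each, followed by a final node with no sensor, where every node receives the outputs of all earlier layers.

\begin{thm}\label{ThmLayers}
For $k\geq2$ and $D\geq1$,
\[
\B(G_{k,D})\leq\frac{R}{4D}\cdot\frac{k}{k-1},\qquad
\Bid(G_{k,D})\leq\frac{R}{4D^{2}}\left(\frac{k}{k-1}+\frac{4(D-1)}{\sqrt{k-1}}\right).
\]
Consequently, over all networks of depth $D$ with at most one sensor per node,
\[
\inf_{G}\B(G)=\frac{R}{4D}\qquad\text{and}\qquad\inf_{G}\Bid(G)=\frac{R}{4D^{2}}.
\]
\end{thm}

With identical sensors, a wide layer nearly exhausts whatever aspect of the readings it reports, so the next layer has to report a nearly orthogonal one. The variance $R$ is then divided among the $D$ layers, which gives the additional factor of $D$.\\

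Our most general examples have a singular prior, whereas \cite{Th} also assumes positive and continuous sensor densities. The next result shows that, when there are no relay nodes without sensors, the bounds hold for the Gaussian sensors that are described as typical in \cite[Section 4]{Th}.

\begin{thm}\label{ThmRegular}
Suppose that $n_{v}\geq1$ for all $v\neq\rho$. Then Theorems \ref{ThmDepth}, \ref{ThmTree} and \ref{ThmIdentical} remain true when the suprema are restricted to admissible models in which $H$ takes finitely many values and each $A_{m}|H$ is Gaussian, with a positive definite covariance matrix that does not depend on $H$.
\end{thm}

These sensors produce several features. The framework of \cite{Th} allows this, although its asymptotic theorem is written for scalar readings. Without regularity assumptions the distinction is immaterial, as noted after Lemma \ref{LemEmbed}. We do not claim examples that are both scalar and smooth.

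\section{Example fusion configurations}\label{SecExamples}

The basic mechanism can be seen when $M$ sensors report directly to a fusion center. Let $U,N_{1},\dots,N_{M}$ be independent standard Gaussian variables, and suppose that sensor $m$ reads $T_{m}=H+N_{m}$ and $H+U$. Under a very wide prior, its posterior mean is essentially $H+(U+N_{m})/2$. The center can average out the $N_{m}$, but it is left with the error $U/2$ and a risk of $1/4$. This is the calculation of \cite[Example 2]{DH}, with $H+U$ in the role of the unobserved predecessor. The model is not admissible, since $U$ is shared. However, an arbitrarily small change in $H$ makes $U$ a function of $H$, and then the sensors become conditionally independent. Lemma \ref{LemEmbed} and Theorem \ref{ThmRegular} show that this can be done while keeping (\ref{Adm}) and almost all of the risk.\\

Theorem \ref{ThmTree} gives the exact answer for any two-level configuration.

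\begin{cor}\label{CorStar}
Suppose that $k$ groups of $n_{1},\dots,n_{k}\geq1$ sensors send their posterior means to a center that has no sensor. Then
\[
\Lambda(G)=\min_{t\geq0}\left(t+\sum_{j=1}^{k}n_{j}\left(1-\frac{t}{4n_{j}}\right)_{+}^{2}\right).
\]
For $k=2$ this gives $\B(G)=R/M$. For $k\geq2$ groups of equal size,
\[
\B(G)=\frac{R}{M}\cdot\frac{k^{2}}{4(k-1)}.
\]
\end{cor}

The case $k=2$ is the configuration of \cite[Corollary 7]{Th}. Its risk may exceed the centralized risk of a particular non-Gaussian model, but it never exceeds $R/M$. For three and four equal groups the guarantee is worse by factors of $9/8$ and $4/3$, and any number of groups of size $n$ is worth fewer than $4n$ sensors. We can also identify all the trees in Theorem \ref{ThmTree} that behave like the case $k=2$. A \textit{leaf} is a node with no incoming edge, and a \textit{branch point} is a node with at least two.

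\begin{cor}\label{CorClass}
A tree with $n_{v}\geq1$ for all $v\neq\rho$ satisfies $\B(G)=R/M$ if and only if either it has no branch point, or it has exactly one branch point and the nodes that feed this point are exactly two leaves.
\end{cor}

The answer depends only on the shape of the tree, which must be a chain, possibly forked at its far end.\\

We finally consider feedback, in which a sensor hears other estimates and then reports again. We model this by allowing one sensor to be assigned to several nodes, and counting it once for each such node in the depth. Repeated announcement of posteriors goes back to \cite{GP}, and finite-round aggregation guarantees for related protocols appear in \cite{CGG}.

\begin{prop}\label{PropFeedback}
The bound (\ref{Sine}) also holds with feedback, provided that each node reads at most one sensor. Conversely, suppose that all $M$ sensors broadcast their current posterior means in each of $D$ rounds. In every admissible model, the posterior mean given all the broadcasts has risk at most $R\left(\frac{1}{\sqrt{M}}+\frac{1}{2D}\right)^{2}$.
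\end{prop}

The two bounds differ by at most a factor of four. Hence the number of rounds needed to guarantee a risk of order $1/M$ is of order $\sqrt{M}$, even for identical sensors.

\section{Computational methods}\label{SecComp}

The supremum defining $\B(G)$ ranges over all priors and sensor distributions, but for the trees in Theorem \ref{ThmTree} it can be found in one pass from the leaves to the root. The constraints (\ref{Feasible}) for different branches at $v$ interact only through $x_{v}$. Starting at the leaves, we therefore define
\[
g_{v}(x)=n_{v}+\sum_{u\to v}\ \inf_{z\geq0,\ s\geq g_{u}(z)}\frac{(z^{2}+s-zx)_{+}^{2}}{s},
\]
and obtain $\Lambda(G)=\inf_{x\geq0}(x^{2}+g_{\rho}(x))$. The best value of $s$ is $\max(g_{u}(z),z(z-x))$, so each step is a minimization in one variable.\\

Restricting $x$ and $z$ to a grid of $L$ points takes $O(L^{2})$ operations per edge. The result is a feasible point of (\ref{Feasible}), so it gives a rigorous lower bound on $\B(G)$ for any grid. The proof of Theorem \ref{ThmTree} converts this point into a family of models that approach the bound.

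\section{Conclusion}

Under conditional independence and a bound on the variance of unbiased sensors, the $1/M$ guarantee of centralized fusion extends to networks that forward posterior means, without feedback, only when their depth is of order $M$. We have found the exact worst case for trees with sensors at all nodes other than the root, and the best worst case at each depth for arbitrary and for identical sensors placed at separate nodes. For a general fixed network, including a tree with relay nodes that hold no sensors, we have determined $\B(G)$ only within a factor of four. Finding $\Bid(G)$ for a general fixed network also remains open.

\section*{Appendix A: Proofs of Theorems}

We rescale so that $R=1$, write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm in $L^{2}$, and put $N_{m}=T_{m}-H$. The risk does not increase along an edge, so in proving upper bounds we may assume that it is positive at every node.\\

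If $X=E(H|\F)$ has risk $r>0$, we call $p=(X-H)/r$ its \textit{precision vector}. It satisfies $\|p\|^{2}=1/r$. Since $X-H$ is orthogonal to $L^{2}(\F)$, we have $\ip{p}{Y-H}=1$ for every $Y\in L^{2}(\F)$. In particular,
\begin{equation}
\ip{p}{N_{m}}=1\qquad\text{and}\qquad\ip{p}{p'}=\|p'\|^{2},\label{Prec}
\end{equation}
the first whenever $T_{m}$ is $\F$-measurable, and the second whenever $p'$ is the precision vector of a posterior mean that is $\F$-measurable. All of our upper bounds come from (\ref{Prec}).\\

The lower bounds come from \textit{linear models}. In such a model, $\Theta$ is a standard Gaussian vector in $\mathbb{R}^{n}$, $H=\ell(\Theta)$ for a nonzero linear functional $\ell$, and $A_{m}=L_{m}\Theta+Z_{m}$. The $Z_{m}$ are centered, possibly degenerate Gaussian vectors, independent of each other and of $\Theta$. Each $T_{m}$ is linear in $A_{m}$, and $N_{m}$ is a linear function of $Z_{m}$ with $\|N_{m}\|\leq1$. The output $X_{v}$ is then the orthogonal projection of $H$ onto the span of the inputs of $v$. Suppose that $p$ is orthogonal to these inputs and $\ip{p}{H}=-1$, and put $Y=\|p\|^{2}H+p$. Then
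\begin{equation}
\|X_{v}-H\|^{2}\geq\|p\|^{-2},\qquad\text{and }X_{v}=Y/\|p\|^{2}\text{ if }Y\text{ is in the span of the inputs.}\label{Cert}
\end{equation}
The first statement follows from $\ip{p}{X_{v}-H}=1$, and the second holds because $Y/\|p\|^{2}-H$ is a multiple of $p$. Note also that $\ip{p}{H}=-1$ alone implies $\ip{p}{Y}=0$.\\

A linear model need not be admissible, because its readings are only independent given $\Theta$. The following lemma removes this difficulty.

\begin{lem}\label{LemEmbed}
If $X_{\rho}$ has risk $r$ in a linear model, then $\B(G)\geq r$. If $L_{m}$, $t_{m}$ and the law of $Z_{m}$ do not depend on $m$, then $\Bid(G)\geq r$. Both statements also hold with feedback.
\end{lem}

\begin{proof}
Fix $0<\delta<1$ and a Borel injection $\phi$ of $\mathbb{R}^{n}$ into a compact set $C\subset(0,1)$ of Lebesgue measure zero. Using independent randomness, round $H$ to one of the two adjacent points of $\delta(\mathbb{Z}+\phi(\Theta))$, with probabilities chosen so that the result $\tilde{H}$ satisfies $E(\tilde{H}|\Theta)=H$. Then $|\tilde{H}-H|\leq\delta$. The fractional part of $\tilde{H}/\delta$ is $\phi(\Theta)$, so $\Theta$ and $H$ are Borel functions of $\tilde{H}$.

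Take $\tilde{H}$ as the new object. Independently of everything else, each sensor raises a flag with probability $\delta$. It reports the flag and $\tilde{H}$ in that case, and $A_{m}$ otherwise. These readings are conditionally independent given $\tilde{H}$. Let $\tilde{T}_{m}=H+(\tilde{H}-H)/\delta$ if the flag is raised and $\tilde{T}_{m}=T_{m}$ if not. Then $E(\tilde{T}_{m}|\tilde{H})=\tilde{H}$ and
\[
\mathrm{var}(\tilde{T}_{m}|\tilde{H})\leq E((\tilde{T}_{m}-H)^{2}|\tilde{H})\leq\delta+(1-\delta)=1.
\]
The new model is therefore admissible, and its sensors are identical under the additional hypothesis.

Let $\Omega_{v}$ be the event that a sensor at $v$ or upstream of $v$ raises its flag. We claim that the new output at $v$ equals $\tilde{H}$ on $\Omega_{v}$ and equals the old output $X_{v}$ elsewhere. Assume this for the nodes that feed $v$. The variable $\tilde{H}$ always lies in $\delta(\mathbb{Z}+C)$. This is a null set that does not contain $0$, so the centered Gaussian variables $X_{u}$ almost surely avoid it. The inputs of $v$ thus determine whether $\Omega_{v}$ occurs, and they reveal $\tilde{H}$ if it does. Off $\Omega_{v}$ they are the old inputs. Since $\Omega_{v}$ is independent of $(\tilde{H},A_{1},\dots,A_{M})$ and $E(\tilde{H}|\Theta,A_{1},\dots,A_{M})=H$, the posterior mean off $\Omega_{v}$ is $X_{v}$. This proves the claim. The new risk is $(1-\delta)^{M}\|X_{\rho}-\tilde{H}\|^{2}\geq(1-\delta)^{M}r$, and we let $\delta\to0$.
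\end{proof}

In any admissible model, the same rounding can be applied to $T_{m}$, with $\phi$ encoding $A_{m}$. This gives an unbiased scalar reading that leaves all outputs unchanged and has conditional variance at most $1+\delta^{2}$. After rescaling, we see that $\B$ and $\Bid$ are unchanged if we require $A_{m}=T_{m}$.

\begin{proof}[Proof of Theorem \ref{ThmDepth}]
In an admissible model, let $p_{v}$ be the precision vector of $X_{v}$. If $u\to v$, conditional independence shows that $p_{u}$ and the variables $N_{m}$ with $m$ at $v$ are mutually orthogonal. By (\ref{Prec}) and Bessel's inequality,
\begin{equation}
\|p_{v}\|^{2}\geq\|p_{u}\|^{2}+n_{v}.\label{Chain}
\end{equation}
In the same way $\|p_{v}\|^{2}\geq n_{v}$ at every node. Summing along a path gives $\|p_{\rho}\|^{2}\geq D$.

For the lower bound we construct a linear model. Take $H$ centered Gaussian with variance $1/\epsilon$, standard Gaussian variables $N_{m}$ and a standard Brownian motion $W$, all independent. For every node, define
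\[
\xi_{v}=W(D_{v}-n_{v})+W(D_{v}),\qquad p_{v}=-\epsilon H+\xi_{v}+\sum_{m\text{ at }v}N_{m},\qquad Y_{v}=\|p_{v}\|^{2}H+p_{v}.
\]
Then $\ip{p_{v}}{H}=-1$, $\|\xi_{v}\|^{2}=4D_{v}-3n_{v}$ and $\|p_{v}\|^{2}=\epsilon+4D_{v}-2n_{v}$. Sensor $m$ reads $T_{m}=H+N_{m}$. At each node with $n_{v}\geq1$, one sensor also reads
\[
S_{v}=Y_{v}-\sum_{m\text{ at }v}T_{m}=\|\xi_{v}\|^{2}H+\xi_{v}.
\]
Here $\Theta$ is an orthonormal basis for the span of $H$ and the $\xi_{v}$. The vector $p_{v}$ is orthogonal to $Y_{v}$ and to the $T_{m}$ at $v$, and hence to every feature at $v$. If $u$ is strictly upstream of $v$, then $D_{u}\leq D_{v}-n_{v}$, so
\[
\ip{p_{v}}{p_{u}}=\epsilon+2(D_{u}-n_{u})+2D_{u}=\|p_{u}\|^{2}.
\]
This says that $\ip{p_{v}}{Y_{u}}=0$.

We now show by induction that $X_{v}$ is a linear combination of the $Y_{u}$ with $u$ equal to or upstream of $v$. If this holds for the nodes that feed $v$, then $p_{v}$ is orthogonal to all the inputs of $v$. When $n_{v}\geq1$, (\ref{Cert}) gives $X_{v}=Y_{v}/\|p_{v}\|^{2}$. When $n_{v}=0$, $X_{v}$ is a linear combination of the incoming messages. This completes the induction. Finally, (\ref{Cert}) shows that the risk at $\rho$ is at least $1/(\epsilon+4D)$. We apply Lemma \ref{LemEmbed} and let $\epsilon\to0$.
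\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTree}]
In an admissible model, split the precision vector of $X_{v}$ as $p_{v}=\xi_{v}+\eta_{v}$ with $\xi_{v}=E(p_{v}|H)$, and set $x_{v}=\|\xi_{v}\|$ and $y_{v}=\|\eta_{v}\|$. The risk at $v$ is $1/(x_{v}^{2}+y_{v}^{2})$. Since $G$ is a tree, the variables $\eta_{u}$ with $u\to v$ and $N_{m}$ with $m$ at $v$ involve disjoint sets of sensors. Given $H$ they are independent and centered, so they are mutually orthogonal. By (\ref{Prec}),
\[
\ip{\eta_{v}}{N_{m}}=1,\qquad\ip{\eta_{v}}{\eta_{u}}=\|p_{u}\|^{2}-\ip{\xi_{v}}{\xi_{u}}\geq x_{u}^{2}+y_{u}^{2}-x_{u}x_{v}.
\]
The first identity shows that $y_{v}\geq1$ for $v\neq\rho$, and Bessel's inequality for $\eta_{v}$ gives (\ref{Feasible}). Therefore $\B(G)\leq1/\Lambda(G)$.

Conversely, let $\{x_{v},y_{v}\}$ satisfy (\ref{Feasible}). Working outward from the root, choose centered, jointly Gaussian variables $\xi_{v}$ with
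\[
\|\xi_{v}\|=x_{v},\qquad\ip{\xi_{u}}{\xi_{v}}=\min(x_{u}x_{v},\ x_{u}^{2}+y_{u}^{2})\quad\text{for }u\to v.
\]
This is possible because each new variable has only one prescribed covariance, which lies in $[0,x_{u}x_{v}]$. Take $H$ and the $N_{m}$ as in the previous proof, independent of the $\xi_{v}$. For $u\to v$, put $c_{u}=(x_{u}^{2}+y_{u}^{2}-x_{u}x_{v})_{+}/y_{u}^{2}$. Working inward from the leaves, define
\[
\eta_{v}=\sum_{m\text{ at }v}N_{m}+\sum_{u\to v}c_{u}\eta_{u}+\zeta_{v},
\]
where $\zeta_{v}$ is a new independent centered Gaussian variable. By (\ref{Feasible}), we can choose its variance so that $\|\eta_{v}\|=y_{v}$. Let $p_{v}=-\epsilon H+\xi_{v}+\eta_{v}$ and $Y_{v}=\|p_{v}\|^{2}H+p_{v}$. Sensor $m$ reads $T_{m}=H+N_{m}$, and one sensor at each $v\neq\rho$ also reads
\[
S_{v}=Y_{v}-\sum_{u\to v}c_{u}Y_{u}-\sum_{m\text{ at }v}T_{m},
\]
which we omit if it is zero. This feature equals $\zeta_{v}$ plus a linear combination of $H$ and the variables $\xi$, so we have a linear model. For $u\to v$,
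\[
\ip{p_{v}}{Y_{u}}=\ip{p_{v}}{p_{u}}-\|p_{u}\|^{2}=\ip{\xi_{u}}{\xi_{v}}+c_{u}y_{u}^{2}-x_{u}^{2}-y_{u}^{2}=0.
\]
The vector $p_{v}$ is also orthogonal to $Y_{v}$ and to the $T_{m}$ at $v$, and hence to $S_{v}$. By (\ref{Cert}) and induction, $X_{v}=Y_{v}/\|p_{v}\|^{2}$ for $v\neq\rho$, and the risk at $\rho$ is at least $1/(\epsilon+x_{\rho}^{2}+y_{\rho}^{2})$. Lemma \ref{LemEmbed} now gives $\B(G)\geq1/\Lambda(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmIdentical}]
The function $s\mapsto\sin(\min(s,\pi/2))$ is concave on $[0,\infty)$ and vanishes at $0$. Its value at $2D\theta$ is thus at most $2D\sin\theta$, which gives the second inequality in (\ref{Sine}). Since $\Bid(G)\geq1/M$, we may assume that $2D\theta<\pi/2$ in proving the first. We arrange the features in a chain along which each node can advance only one step. This device is standard in lower bounds for first order and distributed optimization \cite{Ne,AS}.

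For $0\leq d\leq D$, let $c_{d}=\cos(2D\theta)/\cos(2(D-d)\theta)$, so that $c_{0}=1$. The complex numbers $c_{d}e^{2i(D-d)\theta}$ divide a vertical segment of length $\sin(2D\theta)$ into $D$ pieces. Since $\cos2\theta=1-2/M$, the lengths $l_{d}>0$ of these pieces satisfy
\begin{equation}
Ml_{d}^{2}=M(c_{d-1}-c_{d})^{2}+4c_{d-1}c_{d},\qquad\sum_{d=1}^{D}l_{d}=\sin(2D\theta).\label{Lengths}
\end{equation}
Put $s_{d}=l_{d}/\sin(2D\theta)$ and $\lambda_{d}=c_{d-1}/(c_{d-1}+c_{d})$. Let $H$, $U_{d}$ and $V_{m,d}$, for $1\leq d\leq D$ and $1\leq m\leq M$, be independent centered Gaussian variables with variances $1/\epsilon$, $\lambda_{d}(1-\lambda_{d})s_{d}$ and $s_{d}$ respectively. The variables
\[
\alpha_{m,d}=\lambda_{d}V_{m,d}+U_{d},\qquad\beta_{m,d}=(1-\lambda_{d})V_{m,d}-U_{d}
\]
are orthogonal to each other. Sensor $m$ reads the $D+1$ features
\[
A_{m,1}=H+\alpha_{m,1},\qquad A_{m,d}=\beta_{m,d-1}+\alpha_{m,d}\quad(2\leq d\leq D),\qquad A_{m,D+1}=\beta_{m,D}.
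\]
Their sum is $T_{m}=H+\sum_{d}V_{m,d}$, and $\sum_{d}s_{d}=1$. This is a linear model with identical sensors, in which $\Theta$ spans $H$ and the $U_{d}$.

Let $K_{d}$ be the span of all the $A_{m,e}$ with $e\leq d$, where $K_{0}=\{0\}$, and let $P_{m}$ be the orthogonal projection onto the span of the features of sensor $m$. These features are mutually orthogonal, and $H$ is orthogonal to all but the first. Moreover, $A_{m,d}$ is orthogonal to $A_{m',e}$ whenever $|d-e|>1$. It follows that $P_{m}H\in K_{1}$ and $P_{m}K_{d-1}\subset K_{d}$. If $v$ holds sensor $m$, then $X_{v}$ equals $P_{m}H$ plus a linear combination of the variables $X_{u}-P_{m}X_{u}$ with $u\to v$. If $v$ holds no sensor, then $X_{v}$ is a linear combination of these $X_{u}$. By induction $X_{v}\in K_{D_{v}}$, and in particular $X_{\rho}\in K_{D}$.

Now define
\[
p=-\epsilon H+\sum_{d=1}^{D}\frac{1}{s_{d}}\left(2(c_{d-1}+c_{d})U_{d}+(c_{d-1}-c_{d})\sum_{m=1}^{M}V_{m,d}\right).
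\]
We have $\ip{p}{U_{d}}=2c_{d-1}c_{d}/(c_{d-1}+c_{d})$ and $\ip{p}{V_{m,d}}=c_{d-1}-c_{d}$, which give
\[
\ip{p}{\alpha_{m,d}}=c_{d-1},\qquad\ip{p}{\beta_{m,d}}=-c_{d},\qquad\ip{p}{H}=-1=-c_{0}.
\]
Hence $p$ is orthogonal to $K_{D}$, and $\ip{p}{X_{\rho}-H}=1$. By (\ref{Lengths}),
\[
\|p\|^{2}=\epsilon+\sum_{d=1}^{D}\frac{Ml_{d}^{2}}{s_{d}}=\epsilon+M\sin^{2}(2D\theta).
\]
The risk is at least $\|p\|^{-2}$. We apply Lemma \ref{LemEmbed} and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLayers}]
Let $\F_{d}$ be generated by the outputs of the first $d$ layers, with $\F_{0}$ trivial. Let $q_{d}$ be the precision vector of $E(H|\F_{d})$ and put $Q=\|q_{D}\|$, so that the final risk is $Q^{-2}$. Let $p_{d,j}$ be the precision vector of node $j$ in layer $d$. By (\ref{Prec}),
\[
\ip{p_{d,j}-q_{d-1}}{p_{d,j}-q_{d}}=0,\qquad\|q_{d}-q_{d-1}\|^{2}=\|q_{d}\|^{2}-\|q_{d-1}\|^{2}.
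\]
The $k$ vectors $p_{d,j}$ therefore lie on the sphere whose diameter joins $q_{d-1}$ to $q_{d}$. Their mean square distance from their average $\bar{p}_{d}$ is at most its squared radius.

Let $\eta_{d,j}=p_{d,j}-E(p_{d,j}|H,\F_{d-1})$. Given $H$ and $\F_{d-1}$, the sensors in layer $d$ are independent and have the same laws as they do given $H$ alone. The $\eta_{d,j}$ for a fixed $d$ are thus orthogonal to each other and to all functions of $H$ and $\F_{d-1}$, and $\|\eta_{d,j}\|\geq1$ by the first identity in (\ref{Prec}). Writing $y_{d}^{2}=\frac{1}{k}\sum_{j}\|\eta_{d,j}\|^{2}$, we get
\[
\frac{k-1}{k}\,y_{d}^{2}\leq\frac{1}{k}\sum_{j=1}^{k}\|p_{d,j}-\bar{p}_{d}\|^{2}\leq\frac{\|q_{d}\|^{2}-\|q_{d-1}\|^{2}}{4}.
\]
Summing over $d$ gives
\begin{equation}
S^{2}:=\sum_{d=1}^{D}y_{d}^{2}\leq\frac{k}{4(k-1)}\,Q^{2}.\label{Sphere}
\end{equation}
Since $S^{2}\geq D$, this proves the bound on $\B(G_{k,D})$.

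Now let the sensors be identical. Introduce one more copy $A_{*}$, conditionally independent of the others given $H$, with error $N_{*}$. Let $p_{d,*}$ be the precision vector of $E(H|\F_{d-1},A_{*})$, using the same $A_{*}$ for every $d$, and define $\eta_{d,*}$ as above. The quantities $\|p_{d,j}\|$, $\|\eta_{d,j}\|$ and $E(p_{d,j}|H,\F_{d-1})$ are the same for all $j\in\{1,\dots,k,*\}$. For $d<e$, (\ref{Prec}) gives
\[
\ip{p_{e,*}}{p_{d,*}}=\|p_{d,*}\|^{2}=\|p_{d,j}\|^{2}=\ip{p_{e,*}}{p_{d,j}}.
\]
We subtract the common conditional expectation and average over $1\leq j\leq k$. With $\bar{\eta}_{d}=\frac{1}{k}\sum_{j=1}^{k}\eta_{d,j}$, and using $E(\eta_{d,*}|H,\F_{D})=0$, we obtain
\[
\ip{\eta_{e,*}}{\eta_{d,*}}=\ip{p_{e,*}}{\eta_{d,*}}=\ip{p_{e,*}}{\bar{\eta}_{d}}.
\]
The $\bar{\eta}_{d}$ are martingale differences for the filtration generated by $H$ and $\F_{d}$, and $\|\bar{\eta}_{d}\|^{2}=y_{d}^{2}/k$. We also have $\|p_{e,*}\|\leq Q$ and $\ip{\eta_{d,*}}{N_{*}}=1$. Therefore
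\[
D^{2}\leq\Big\|\sum_{d=1}^{D}\eta_{d,*}\Big\|^{2}=S^{2}+2\sum_{e=2}^{D}\Big\langle p_{e,*},\sum_{d<e}\bar{\eta}_{d}\Big\rangle\leq S^{2}+\frac{2(D-1)QS}{\sqrt{k}}.
\]
By (\ref{Sphere}), the right side is at most $Q^{2}\big(\frac{k}{4(k-1)}+\frac{D-1}{\sqrt{k-1}}\big)$, which proves the bound on $\Bid(G_{k,D})$. The two infima follow by letting $k\to\infty$ and using Theorems \ref{ThmDepth} and \ref{ThmIdentical}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRegular}]
Only the lower bounds need proof. Each came from a linear model with positive risk, in which the features at any one node are linearly independent. This includes the scalar Gaussian model that gives the bound $1/M$. Fix such a model and order the nodes so that all edges point forward.

We first make the noise nondegenerate. If $m$ is at $u$, then $\ip{X_{u}}{N_{m}}=\|X_{u}-H\|^{2}>0$ by (\ref{Prec}). On the other hand, $N_{m}$ is independent of $\Theta$, of the features at other nodes and of the outputs that precede $u$. Hence each $X_{u}$ with $u\neq\rho$ depends nontrivially on the features at $u$. By testing a linear relation against $N_{m}$, for the last output $X_{u}$ that occurs in it, we also see that the inputs of each node are linearly independent, and that $(X_{u})_{u\neq\rho}$ has a nonsingular covariance given $\Theta$. By induction over the nodes, the linear rules and the risk are continuous in the covariances of the $Z_{m}$ near their given values. We may thus add a small isotropic Gaussian noise to every reading and rescale to restore $\|N_{m}\|\leq1$, with an arbitrarily small change in the risk. The properties just listed persist, and identical sensors remain identical.

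Next, choose finitely supported distributions $\pi_{k}$ that converge weakly to the law of $\Theta$, with $\ell$ injective on each support. Under the prior $\pi_{k}$, the object $H=\ell(\Theta)$ determines $\Theta$, so the model is admissible and has the required form. We show that along a subsequence, the lower limit of its risk is at least the risk of the linear model.

Let $\mu_{k}^{v}$ be the joint law of $\Theta$ and the outputs that precede $v$ in this model. Let $\nu_{k}^{v}$ be the corresponding law when the prior is $\pi_{k}$ but the nodes use the rules of the linear model. We claim that along a subsequence,
\begin{equation}
\|\mu_{k}^{v}-\nu_{k}^{v}\|_{TV}\to0\qquad\text{for every }v.\label{TV}
\end{equation}
This is trivial for the first node. Assume it for $v$, and let $x$ denote the vector of messages entering $v$. Under $\nu_{k}^{v}$, the law of $x$ given $\Theta=z$ is a nondegenerate Gaussian with mean linear in $z$, and its density is bounded, positive and continuous in $z$. The marginal density of $x$ therefore converges pointwise, and hence in $L^{1}$, to that of the linear model. For every $x$, the posterior of $\Theta$ converges weakly to the posterior $\pi^{x}$ of the linear model.

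Let $\pi_{k}^{x}$ be a version of the posterior of $\Theta$ under $\mu_{k}^{v}$. Its total variation distance from the posterior under $\nu_{k}^{v}$ has $\nu_{k}^{v}$-expectation at most $2\|\mu_{k}^{v}-\nu_{k}^{v}\|_{TV}$. After passing to a subsequence, we conclude that
\begin{equation}
\pi_{k}^{x}\to\pi^{x}\quad\text{weakly, for almost every }x.\label{Post}
\end{equation}
Suppose that $v\neq\rho$. Write its features as $L\Theta+Z$, where $Z$ has the Gaussian density $\gamma$. The rule used at $v$ is
\[
f_{k}(a,x)=\frac{\int\ell(z)\gamma(a-Lz)\,\pi_{k}^{x}(dz)}{\int\gamma(a-Lz)\,\pi_{k}^{x}(dz)}.
\]
Since $v$ has an unbiased linear statistic, $\ell(z)$ is a linear function of $Lz$. Both integrands, and their derivatives in $a$ up to second order, are thus continuous and bounded in $z$, locally uniformly in $a$. For every $x$ as in (\ref{Post}), it follows that $f_{k}(\cdot,x)$ converges in $C^{1}$ on compact sets to the linear rule $f(\cdot,x)$, which is a nonconstant affine function.

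For such $x$, the images of any probability density under $f_{k}(\cdot,x)$ converge in total variation to its image under $f(\cdot,x)$. To see this, choose affine coordinates in which $f(a,x)=a_{1}$. The maps $a\mapsto(f_{k}(a,x),a_{2},a_{3},\dots)$ converge to the identity in $C^{1}$ on every ball, and are eventually injective there. The change of variables formula proves the statement for continuous densities of compact support. Taking images is a contraction in total variation, so it extends to all densities, uniformly over compact subsets of $L^{1}$.

Consequently, the total variation distance $\Delta_{k}(z,x)$ between the laws of $f_{k}(Lz+Z,x)$ and $f(Lz+Z,x)$ tends to zero for almost every $x$, uniformly for bounded $z$. If $v'$ is the next node, then
\[
\|\mu_{k}^{v'}-\nu_{k}^{v'}\|_{TV}\leq\|\mu_{k}^{v}-\nu_{k}^{v}\|_{TV}+\int\Delta_{k}\,d\nu_{k}^{v}.
\]
The integral tends to zero by the tightness of $\{\pi_{k}\}$, the $L^{1}$ convergence of the density of $x$ and bounded convergence. This proves (\ref{TV}), and with it (\ref{Post}) for $v=\rho$.

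By (\ref{TV}) and Scheff\'e's lemma, the law of all the inputs of $\rho$ converges in total variation to that of the linear model. By (\ref{Post}) and the Bayes formula, the posterior of $H$ given these inputs converges weakly for almost every input. The variance is lower semicontinuous under weak convergence. Fatou's lemma, applied to the posterior variance truncated at the risk of the linear model, finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorStar}]
Fix $t=x_{\rho}^{2}$. The term of (\ref{Feasible}) that belongs to leaf $j$ is minimized at $x_{j}=x_{\rho}/2$, where it equals $(y_{j}-t/(4y_{j}))_{+}^{2}$. This is nondecreasing in $y_{j}$, so we take $y_{j}^{2}=n_{j}$ and obtain the formula. For $k=2$, the inequality $(1-s)_{+}^{2}\geq1-2s$ shows that the minimum is $n_{1}+n_{2}$, attained at $t=0$. For groups of equal size $n$, we may restrict to $t\leq4n$ and put $s=1-t/(4n)$. The expression becomes $n(4-4s+ks^{2})$, whose minimum is $4n(k-1)/k$, at $s=2/k$.
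\end{proof}

\begin{proof}[Proof of Corollary \ref{CorClass}]
For a chain, (\ref{Chain}) gives $\B(G)\leq1/M$. If a node $b$ is fed by exactly two leaves with $n_{1}$ and $n_{2}$ sensors, the previous calculation shows that the subtree ending at $b$ has $\Lambda=n_{b}+n_{1}+n_{2}$. If $b$ is the only branch point, then (\ref{Chain}) again gives $\B(G)\leq1/M$. The reverse inequality always holds.

For the converse, set $x_{v}=\delta a_{v}$ with fixed $a_{v}\geq0$, and define the $y_{v}$ by equality in (\ref{Feasible}). As $\delta\to0$,
\[
y_{v}^{2}=n_{v}+\sum_{u\to v}\left(y_{u}^{2}+2\delta^{2}a_{u}(a_{u}-a_{v})\right)+O(\delta^{4}).
\]
Summing over the tree gives
\[
x_{\rho}^{2}+y_{\rho}^{2}=M+\delta^{2}\Psi(a)+O(\delta^{4}),\qquad\Psi(a)=a_{\rho}^{2}+2\sum_{u\to v}a_{u}(a_{u}-a_{v}),
\]
where the last sum is over all edges. It suffices to find $a$ with $\Psi(a)<0$. Let $b$ be a branch point, put $a_{v}=1$ on the path from $b$ to $\rho$, and let all values not specified below be zero. If at least three nodes feed $b$, give three of them the value $1/2$, so that $\Psi(a)=-1/2$. If $b$ is fed by a node $u$ that is not a leaf, give the value $2/3$ to $u$, $1/3$ to a node that feeds $u$, and $1/2$ to another node that feeds $b$. Then $\Psi(a)=-1/6$.

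Hence $\B(G)=1/M$ forces every branch point to be fed by exactly two leaves. There can then be only one branch point, because the node where the paths from two of them to $\rho$ first meet would be a branch point fed by a node that is not a leaf.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropFeedback}]
The proof of Theorem \ref{ThmIdentical} does not require different nodes to hold different sensors, and Lemma \ref{LemEmbed} allows feedback. This gives the lower bound.

For the upper bound, let $q_{d}$ be the precision vector of the posterior mean given the first $d$ rounds, let $Q=\|q_{D}\|$, and let $p_{d,m}$ be the precision vector of the broadcast of sensor $m$ in round $d$. Each estimate in the sequence corresponding to $q_{0},p_{1,m},q_{1},\dots,p_{D,m},q_{D}$ is known when any later one is formed. By (\ref{Prec}), this sequence has orthogonal increments. The vector $\omega_{d,m}=p_{d,m}-\frac{1}{2}(q_{d-1}+q_{d})$ is half the difference of two consecutive increments, so $\|\sum_{d}\omega_{d,m}\|\leq Q/2$. We sum $\ip{p_{d,m}}{N_{m}}=1$ over $d$ and average over $m$ to get
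\[
D=\Big\langle\sum_{d=1}^{D}\frac{q_{d-1}+q_{d}}{2},\ \frac{1}{M}\sum_{m=1}^{M}N_{m}\Big\rangle+\frac{1}{M}\sum_{m=1}^{M}\Big\langle\sum_{d=1}^{D}\omega_{d,m},\ N_{m}\Big\rangle\leq\frac{DQ}{\sqrt{M}}+\frac{Q}{2}.
\]
Dividing by $DQ$ and squaring gives the stated bound on the risk $Q^{-2}$.
\end{proof}

\end{document}
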